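# Functional Data Analysis for Rough and Multifractal Volatility with Independent Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multifractal price models the quadratic variation is a singular measure, and spot volatility does not exist. We show that the centered log-volatility process can still be recovered, without assuming that it is Gaussian. The process is modeled as a Lipschitz process plus a series with independent scores that is no rougher than $1/f$ noise. Under a tail or moment condition on the scores and a finite-energy condition on the measure, an entropy functional reconstructs the process from the price path. Only its centering depends on the unknown law. Under geometric tails, a local energy bound and mutually independent standardized returns, log squared returns at dyadic spacing $\Delta$ recover linear functionals of the process at the optimal rate $\sqrt\Delta$. With $n$ independent days, the minimax rate for the covariance in operator norm is then $(\log n/n)^{1/2}+\sqrt\Delta$. It improves to $(\log n/n)^{1/2}+\Delta$ for orthogonal series with a regular covariance, if the two components and the return noise are independent. If the scores are merely uncorrelated, no uniformly consistent estimator exists.

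Keywords: Functional Principal Component; Minimax Rate; Multifractal Random Walk; Non-Gaussian Multiplicative Chaos; Rough Volatility.

Journal of Economic Literature Classification Codes: C14, C58.

## 1. Introduction

Müller, Sen and Stadtmüller (2011) proposed to treat the intra-day log variance as a random function, realized once per trading day, and to extract its principal components from log squared returns. Their theory leaves the distribution of this function open but requires smooth trajectories. They name the removal of this restriction as a task for future work.

The restriction excludes two prominent descriptions of volatility. In rough models the log variance has a Hurst index near $0.1$ (Gatheral, Jaisson and Rosenbaum, 2018). In multifractal models (Mandelbrot, Fisher and Calvet, 1997; Bacry, Delour and Muzy, 2001) it is only a generalized function, and the quadratic variation is a multiplicative chaos (Kahane, 1985) carried by a Lebesgue null set. In that case it is not clear that the principal component scores are functions of the prices at all.

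Statistical work on these models has mainly concerned a few parameters, such as the Hurst index or the intermittency (Bacry, Kozhemyak and Muzy, 2013; Wu, Muzy and Bacry, 2022; Chong et al., 2024). Functional methods for intra-day volatility (Kokoszka et al., 2023; Andersen et al., 2024) and minimax theory for principal components (e.g., Yan and Yao, 2026) presuppose trajectories.

The closest earlier results come from probability. Berestycki, Sheffield and Sun (2023) proved that Liouville measure determines the Gaussian free field. Vihko (2024) extended this to log-correlated Gaussian fields in all dimensions, including the critical case. Both papers average logarithms of local masses and allow a continuous or Hölder perturbation, but the singular part of the field is Gaussian. Neither treats optimal rates or an unknown covariance. Chaos measures of non-Gaussian series were constructed by Junnila (2020) and compared with Gaussian ones by Kim and Kriechbaum (2024).

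We show that independence of the scores can take the place of both smoothness and normality, for processes that are no rougher than $1/f$ noise. There are two main results. The first is a reconstruction formula that involves neither the law of the scores, nor the covariance, nor the normalization of the chaos. It requires a tail or moment condition and a part of the measure with finite energy. The second is that, under geometric tails, a local energy bound and independent standardized returns, principal component analysis of log squared returns is rate optimal up to and including the multifractal case.

The mechanism is convexity. The logarithm of an integrated variance differs from the average log variance by a Jensen gap, which does not vanish in the multifractal case. Averages of these gaps are, however, convex functions of the scores with a small gradient. They are therefore nearly deterministic, and centering across days removes them.

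Section 2 introduces the model, Section 3 contains the estimators and main results, and Section 4 gives examples. Limitations are discussed in Section 5. Assumptions and proofs are in the Appendix.

## 2. A Volatility Process Without Trajectories

### 2.1 A model for repeated realizations

The trading day is $\mathcal T=[0,1)$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal T)$, and $\|\cdot\|$ for its norm and for the operator norm. The centered volatility process is

$$V=S+U,\qquad U=\sum_{m\ge1}\zeta_me_m. \tag{1}$$

Here $S$ is a centered Lipschitz process of unspecified law, the $e_m$ are bounded deterministic functions, and the scores $\zeta_m$ are independent with mean zero and variance one. The leading case is a Karhunen-Loève expansion, but the $e_m$ need not be orthogonal. The series need not converge pointwise. We only use the variables

$$U(f)=\sum_m\zeta_m\langle e_m,f\rangle,\qquad V(f)=\langle S,f\rangle+U(f),\qquad f\in L^2 .$$

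Integrated variance is a finite random measure $M$ that is an exponential of $V$, in the sense that

$$M=e^SM^U,\qquad M^U=\exp\Big(\sum_{m\le k}\zeta_me_m\Big)M^{(k)},\quad k=0,1,\ldots, \tag{2}$$

where the measure $M^{(k)}$ is a function of $(\zeta_m)_{m>k}$. This adapts the definition of Gaussian chaos in Shamov (2016). It covers limits of $\exp(\sum_{m\le k}\zeta_me_m)\mu_k$ for deterministic measures $\mu_k$, which absorb the diurnal pattern and any renormalization.

Prices $X(t)$ are recorded at spacing $\Delta=1/N$, where $N=2^r$. With $I_j=[(j-1)\Delta,j\Delta)$, the scaled returns are

$$Z_j=\frac1{\sqrt\Delta}\log\frac{X(j\Delta)}{X((j-1)\Delta)}=\Big(\frac{M(I_j)}{\Delta}\Big)^{1/2}\varepsilon_j,\qquad j=1,\ldots,N. \tag{3}$$

If $\log X$ is an independent Brownian motion run on the clock $M$, the standardized returns $\varepsilon_j$ are i.i.d. standard normal. The data consist of $n$ i.i.d. days.

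### 2.2 Principal components and energy

Let $G$ and $G_U$ be the covariance operators of $V$ and $U$, so that $\langle f,Gg\rangle=\mathrm{cov}(V(f),V(g))$. Under our assumptions $G$ is compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\phi_k$ and principal component scores $\xi_k=V(\phi_k)$. We allow $\sum_k\lambda_k=\infty$.

Let $\mathcal D_l$ be the dyadic intervals of length $2^{-l}$, let $P_l$ be the operator that averages over them, and put $Q_l=\mathrm{id}-P_l$. For a finite signed measure $\rho$ write $\rho(g)=\int g\,d\rho$ and

$$|\rho|_\eta^2=\sum_{l\ge0}2^{\eta l}\sum_{J\in\mathcal D_l}\rho(J)^2,\qquad\text{so that}\qquad |f\,dt|_\eta^2=\sum_{l\ge0}2^{(\eta-1)l}\|P_lf\|^2. \tag{4}$$

For $\eta=0$ this is a dyadic logarithmic energy. Our roughness condition (A2) is $\mathrm{var}\,U(f)\le L|f\,dt|^2_{-2H}$ for some $H\ge0$. Rough models have $H>0$ and multifractal models have $H=0$.

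## 3. Inferring the Volatility Process

### 3.1 Estimation procedures

Suppose first that $M$ is observed. For a probability density $f\in L^2$, $\eta\in[0,1)$ and $\delta>0$, define

$$T_\delta(M,f)=\sup_\nu\Big\{-\int\log\frac{d\nu}{dM}\,d\nu\Big\}. \tag{5}$$

The supremum is over probability measures $\nu$ that have a bounded density with respect to $M$ and satisfy $|\nu-f\,dt|_\eta\le\delta$. This is the value of an entropy projection in the sense of Csiszár (1975). If $M=e^v\,dt$, the objective at $\nu=f\,dt$ is $\langle v,f\rangle$ plus a constant. For singular $M$ this choice is unavailable, and (5) substitutes a nearby measure carried by $M$.

For discrete data, let $Y(t)=\log Z_j^2$ for $t\in I_j$. Let $Y_1,\ldots,Y_n$ be the daily copies of this step function and $\bar Y$ their mean. With $r'=\min(r,\lceil\log_2n\rceil)$, put

$$\widehat G=\frac1n\sum_{i=1}^nP_{r'}(Y_i-\bar Y)\otimes P_{r'}(Y_i-\bar Y). \tag{6}$$

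Its eigenpairs are $(\hat\lambda_k,\hat\phi_k)$. The scores of a further independent day, with data $Y_0$, are estimated by $\hat\xi_k=\langle P_{r'}(Y_0-\bar Y),\hat\phi_k\rangle$. This is the procedure of Müller et al. (2011), with their smoothing steps replaced by a fixed binning.

### 3.2 Recovery from the price path

Assumption (A1) formalizes (1) and (2). Assumption (A3) asks for geometrically decaying tails, and covers uniformly bounded, Gaussian and log-concave scores. Condition (E$_\eta$) says that every set of positive length carries, with positive probability, a part of $M$ with finite energy. Unless stated otherwise, constants $C$ depend only on the constant $L$ in the assumptions.

**Theorem 1.** Assume (A1), (A2) and (E$_\eta$) for some $\eta\in[0,1)$, and one of the following:

(a) the scores satisfy (A3);

(b) $\eta>0$, the $e_m$ are orthogonal with nonincreasing norms, and $\sup_mE|\zeta_m|^q\le L$ for some $q>2/\eta$.

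Then for every probability density $f\in L^2$ and every $\delta>0$, the variable $T_\delta(M,f)$ is square integrable and

$$E\{T_\delta(M,f)-ET_\delta(M,f)-V(f)\}^2\le C\delta^2. \tag{7}$$

In case (b), $C$ also depends on $\eta$ and $q$. In particular, $M$ determines $V(f)$ almost surely for every $f\in L^2$. If $f$ vanishes outside a Borel set, $M$ may be replaced by its restriction to that set.

Suppose that the log price is a semimartingale whose continuous martingale part has quadratic variation $M[0,t)$. The price path determines $M$. Under the conditions of Theorem 1 it therefore determines $V$, whatever the drift, jumps and leverage. The only unknown in (7) is an expectation, which repeated days supply.

Neither $EM(\mathcal T)<\infty$ nor a particular normalization is assumed. Condition (E$_0$) also admits measures of dimension zero, since the dyadic interval of length $2^{-l}$ around an $M$-typical point only needs to have mass $O(l^{-2})$.

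### 3.3 Asymptotics

Two further conditions give rates for discrete data. Assumption (A4) bounds the energy of $M^U$ after normalization within a dyadic interval. If $H>0$, it holds for large $L$ as soon as these intervals have positive mass. Assumption (A5) requires the $\varepsilon_j$ to be mutually independent with four logarithmic moments. They may be non-Gaussian and may depend on $V$.

**Theorem 2.** Assuming (A1)-(A5), for all $f\in L^2$,

$$E\{\langle Y-EY,f\rangle-V(f)\}^4\le C\Delta^2\|f\|^4. \tag{8}$$

Thus the error is of order $\sqrt\Delta$ for every $H\ge0$.

The next result has a sharper form under (A6). That assumption requires orthogonal $e_m$, a regularity bound on $G_U$, and independence of $S$, the scores and the $\varepsilon_j$.

**Theorem 3.** Assume (A1)-(A5) and $n\ge2$. Put $a_\Delta=\Delta$ in general, and $a_\Delta=\Delta^2$ if (A6) holds. Then

$$E\|\widehat G-G\|^2\le C\Big(\frac{\log n}{n}+a_\Delta\Big), \tag{9}$$

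and the same bound holds for $E\sup_k|\hat\lambda_k-\lambda_k|^2$. If $\lambda_k>0$ is simple and the sign of $\hat\phi_k$ is such that $\langle\hat\phi_k,\phi_k\rangle\ge0$, then

$$E\|\hat\phi_k-\phi_k\|^2\le C_k\Big(\frac{\log n}n+a_\Delta\Big),\qquad E(\hat\xi_k-\xi_k)^2\le C_k\Big(\frac{\log n}n+\Delta\Big),$$

where $C_k$ also depends on the eigenvalue gap. If $H>0$, the factor $\log n$ may be omitted, with constants that depend on $H$.

**Theorem 4.** Fix the law of $(V,M)$, assume (A1)-(A6) for each $\Delta$, and let $\lambda_k>0$ be simple. If $n\to\infty$ and $n\Delta^2\to0$, then $\sqrt n(\hat\lambda_k-\lambda_k)$ converges in law to $N(0,\mathrm{var}(\xi_k^2))$.

This is the limit that one would obtain if the scores $\xi_k$ were observed.

The last result shows that the rates in (8) and (9) are optimal, and that independence cannot be weakened to the uncorrelatedness that every Karhunen-Loève expansion provides.

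**Theorem 5.** Let $H=0$, let $L$ exceed a suitable absolute constant, and let $n\ge2$.

(a) Over all models satisfying (A1)-(A5), the minimax risk $\inf_{\tilde G}\sup E\|\tilde G-G\|^2$ is of exact order $\log n/n+\Delta$. Over all models satisfying (A1)-(A6), it is of exact order $\log n/n+\Delta^2$.

(b) In every model satisfying (A1)-(A6) with $S=0$, $e_m=\lambda_m^{1/2}\phi_m$, and standard normal $\zeta_m$ and $\varepsilon_j$, any estimator $\tilde\xi_k$ of a score with $\lambda_k>0$ satisfies

$$E(\tilde\xi_k-\xi_k)^2\ge\{\lambda_k^{-1}+\|\phi_k\|_\infty^2/(2\Delta)\}^{-1},$$

even if the model is known.

(c) If in (A1)-(A6) the scores are only required to be uncorrelated, the minimax risk in (a) is bounded below by a positive constant that does not depend on $n$ or $\Delta$.

## 4. Examples

*Rough volatility.* Let $U$ be stationary Gaussian with spectral density at most $C(1+|\omega|)^{-1-2H_0}$, where $0<H_0\le1/2$. Fractional Ornstein-Uhlenbeck processes with index $H_0$ are of this type. Let $M^U=e^U\mu$ for any finite measure $\mu$ that charges all dyadic intervals.

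*Multifractal random walk.* Let $U$ be Gaussian with covariance kernel $\gamma^2\log(T_0/|s-t|)$, where $T_0\ge1$ and $0<\gamma^2<2$. Let $M^U$ be its chaos with Lebesgue mean.

*Non-Gaussian $1/f$ noise.* Let $0<\gamma^2<1$ and $U=\sum_kU_k$, where

$$U_k(t)=\gamma k^{-1/2}(\zeta_{2k-1}\cos2\pi kt+\zeta_{2k}\sin2\pi kt).$$

The scores are independent and standardized and satisfy (A3); random signs are an example. Let $M^U$ be the limit of $\exp\{\sum_{k\le K}(U_k-\gamma^2/(2k))\}\,dt$ as $K\to\infty$.

**Proposition 1.** In these three examples, the conditions on $U$ and $M^U$ in (A1)-(A4) and (A6) hold for some $L$. In the first, any $H\in(0,H_0)$ can be used. In the other two, $H=0$, and (E$_\eta$) holds for all sufficiently small $\eta\ge0$. These statements remain true if $M^U$ is multiplied by a deterministic measurable function bounded away from zero and infinity.

## 5. Discussion and Concluding Remarks

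Log squared returns remain a valid input for principal component analysis in a range where they no longer approximate a spot log variance. Repeated days matter for this, because they remove a bias that may be large but is almost deterministic. Theorem 1 also shows that, under its assumptions, the morning's prices determine the morning's volatility process. The predictor in a functional regression of afternoon on morning volatility is thus observable in multifractal models as well.

Several restrictions remain. We recover the centered process only; in multifractal models there is no finite mean log variance. The rates assume independent days, a dyadic grid and (A5). They do not cover microstructure noise, and drift or leverage acting within a sampling interval will in general violate (A5). At $H=0$, condition (A4) must be checked model by model, and for non-Gaussian scores we have checked it only for the third example of Section 4. We do not know whether the finite-energy requirement in Theorem 1 can be removed.

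## Appendix

### A.1 Assumptions

Fix $L\ge1$ and $H\ge0$.

**(A1)** Relations (1) and (2) hold. The $\zeta_m$ are independent with mean zero and variance one. Each $e_m$ is a uniform limit of dyadic step functions, for instance a continuous function on $[0,1]$. The process $S$ is centered, and $\Lambda=\|S\|_\infty+\mathrm{Lip}(S)$ satisfies $E\Lambda^4\le L$.

**(A2)** $\sum_m\langle e_m,f\rangle^2\le L|f\,dt|_{-2H}^2$ for all $f\in L^2$.

**(A3)** Each $\zeta_m$ has a median $x_m$ such that

$$P(\zeta_m\ge x+L)\le\tfrac12P(\zeta_m\ge x)\ \text{ for }x\ge x_m,\qquad P(\zeta_m\le x-L)\le\tfrac12P(\zeta_m\le x)\ \text{ for }x\le x_m.$$

**(A4)** For every dyadic interval $I$, $M^U(I)>0$ a.s. and $E\mathcal E(I)^2\le L$, where

$$\mathcal E(I)=\sum_{J\subseteq I\text{ dyadic}}|J|^{2H}\{M^U(J)/M^U(I)\}^2.$$

Each level contributes at most $|J|^{2H}$, so $\mathcal E(I)\le(1-2^{-2H})^{-1}$ if $H>0$.

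**(A5)** The variables $\varepsilon_1,\ldots,\varepsilon_N$ in (3) are mutually independent, and $E(\log\varepsilon_j^2)^4\le L$.

**(A6)** The $e_m$ are orthogonal, and $\|Q_lG_U\|\le L2^{-l}$ for all $l$. The three objects $S$, $(\zeta_m)$ and $(\varepsilon_j)$ are independent.

**(E$_\eta$)** Let $J_l(t)\in\mathcal D_l$ contain $t$, and put $u(t)=\sum_l2^{\eta l}M^U(J_l(t))$. For every Borel set $A$ of positive Lebesgue measure, $M^U(A\cap\{u<\infty\})>0$ with positive probability.

Suprema and infima over Borel families of measures, as in (5), are universally measurable. We work with completed σ-fields.

### A.2 Auxiliary results and proofs

Let $F$ be a finite function of the scores. We say that $F$ is *convex with slope at most $\Gamma$* if the following holds for every $k$. Given $(\zeta_m)_{m>k}$, the variable $F$ is a convex Lipschitz function of $(\zeta_1,\ldots,\zeta_k)$, and this function has a subgradient of Euclidean norm at most $\Gamma$ at the observed point.

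The finite-dimensional case $p=2$ of the next lemma is due to Bobkov and Götze (1999).

**Lemma 1.** Let the scores be independent and satisfy (A3), and let $p\in\{2,4\}$. If $F$ is convex with slope at most $\Gamma\in L^p$, then $F\in L^p$ and $E|F-EF|^p\le CE\Gamma^p$.

*Proof.* Consider first a single score $\zeta$, translated to have median zero, and a convex function $h$ with a choice of subgradient $h'$. Put $g=(h')_+1_{[0,\infty)}$, which is nondecreasing. For $x\ge0$,

$$|h(x)-h(0)|\le L\sum_{i\ge0}g(x-iL)+x\,h'(0)_-.$$

The upper level sets of $g$ are half-lines in $[0,\infty)$, so (A3) gives $Eg(\zeta-iL)^p\le2^{-i}Eg(\zeta)^p$. Also $h'(0)_-\le|h'(\zeta)|$ on $\{\zeta\le0\}$, an event of probability at least $1/2$, and $E|\zeta|^p\le C$. Minkowski's inequality and the symmetric argument for $x\le0$ yield

$$E|h(\zeta)-Eh(\zeta)|^p\le CE|h'(\zeta)|^p. \tag{10}$$

Next let $F$ depend on $k$ scores, and let $(\partial_mF)$ be its subgradient of least norm. Let $d_m$ be its martingale differences for $\mathcal F_m=\sigma(\zeta_1,\ldots,\zeta_m)$. By Jensen's inequality and (10),

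$$E(|d_m|^p\mid\mathcal F_{m-1})\le CE(|\partial_mF|^p\mid\mathcal F_{m-1}).$$

Summation settles $p=2$. For $p=4$ combine this with two inequalities from Burkholder (1973), the second of which holds for any $b_m\ge0$:

$$E\Big(\sum d_m\Big)^4\le CE\Big\{\sum E(d_m^2\mid\mathcal F_{m-1})\Big\}^2+C\sum Ed_m^4,\qquad E\Big\{\sum E(b_m\mid\mathcal F_{m-1})\Big\}^2\le4E\Big(\sum b_m\Big)^2.$$

In general, let $\zeta'$ be an independent copy of the sequence, and let $F_k$ be $F$ with its first $k$ arguments taken from $\zeta'$. Conditioning on the other scores gives $E|F-F_k|^p\le CE\Gamma^p$. Since $F$ is a limit in probability of functions of finitely many scores, $F_k\to F(\zeta')$ in probability. By Fatou's lemma $E|F(\zeta)-F(\zeta')|^p\le CE\Gamma^p$, which implies the result. ∎

For a signed measure $\rho$, let $\rho_l$ spread the mass $\rho(J)$ uniformly over each $J\in\mathcal D_l$. At every finer level, the vectors of interval masses of $\rho_l$ and $\rho-\rho_l$ are orthogonal. Hence each has a sum of squares no larger than that of $\rho$.

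**Lemma 2.** Assume (A1) and (A2).

(i) $\sum_m\rho(e_m)^2\le L|\rho|_{-2H}^2$ for every finite signed measure $\rho$.

(ii) $\mathrm{var}\,U(Q_lf)\le L2^{-l(1+2H)}\|f\|^2$. The eigenvalues $\kappa_m$ of $G_U$ satisfy $\kappa_m\le2L/m$ and $\kappa_m=O(m^{-1-2H})$.

(iii) If the $e_m$ are orthogonal with nonincreasing norms, then for $\eta\ge0$,

$$\sum_{m\ge2^l}\rho(e_m)^2\le C2^{-\eta l}|\rho|_\eta^2. \tag{11}$$

(iv) Under (A3), $EU(f)^8\le C\{EU(f)^2\}^4$ and

$$EV(Q_lf)^4\le C2^{-2l}\|f\|^4. \tag{12}$$

*Proof.* For (i), apply (A2) to $\rho_l$. We have $|\rho_l|_{-2H}\le|\rho|_{-2H}$ and $\rho_l(e_m)=\rho(P_le_m)\to\rho(e_m)$, so Fatou's lemma applies.

For (ii), only levels above $l$ contribute to (4) for $Q_lf$. The eigenvalue bounds follow from the min-max principle and $\|G_U\|\le2L$.

For (iii), note that $\|e_m\|^2=\kappa_m$. The density of $\rho_l$ has squared norm at most $2^{(1-\eta)l}|\rho|_\eta^2$, so Bessel's inequality bounds the contribution of $\rho_l$. The contribution of $\rho-\rho_l$ is bounded by (i), since $|\rho-\rho_l|_0^2\le2^{-\eta l}|\rho|_\eta^2$.

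For (iv), the scores have bounded eighth moments, and the first claim follows from the Marcinkiewicz-Zygmund inequality. Then (12) follows from (ii) and $\|Q_lS\|\le\Lambda2^{-l}$. ∎

Let $P_rV$ be the step function with values $V(1_{I_j})/\Delta$, and put $D=Y-EY-P_rV$.

**Lemma 3.** Under (A1)-(A5),

$$E\langle D,f\rangle^4\le C\Delta^2\|f\|^4,\qquad E\|D\|^4\le C. \tag{13}$$

If (A6) also holds, then

$$|\mathrm{cov}(\langle D,f\rangle,V(g))|\le C\Delta\|f\|\,\|g\|. \tag{14}$$

*Proof.* On $I_j$, the function $D$ is the centered version of $R_j+s_j+\log\varepsilon_j^2$, where

$$R_j=\log M^U(I_j)-\frac{U(1_{I_j})}\Delta,\qquad s_j=\log\frac{M(I_j)}{M^U(I_j)}-\frac1\Delta\int_{I_j}S.$$

Both terms in $s_j$ lie between the infimum and the supremum of $S$ on $I_j$, so $|s_j|\le\Lambda\Delta$.

By splitting $f$ into its positive and negative parts, we may assume $f\ge0$. Put $c_j=\int_{I_j}f$, so that $\sum c_j^2\le\Delta\|f\|^2$, and let $R=\sum c_jR_j$. By (2), $R$ is a convex function of any finite set of scores. Its partial derivatives are $\rho(e_m)$, where

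$$\rho=\sum_jc_j\Big\{\frac{M^U|_{I_j}}{M^U(I_j)}-\frac{1_{I_j}\,dt}{\Delta}\Big\}.$$

This measure gives mass zero to every dyadic interval of length at least $\Delta$. By the remark before Lemma 2, $|\rho|^2_{-2H}\le\sum c_j^2\mathcal E(I_j)$. Lemmas 1 and 2(i), together with (A4), give

$$E(R-ER)^4\le CE\Big\{\sum c_j^2\mathcal E(I_j)\Big\}^2\le C\Big(\sum c_j^2\Big)^2.$$

The same bound holds for the centered sum $\sum c_j\log\varepsilon_j^2$ by (A5). Also $|\sum c_js_j|\le\Lambda\Delta\|f\|$. This proves the first part of (13). Taking $f=1_{I_j}/\Delta$ gives $\sup_tED(t)^4\le C$, and hence the second part.

Now assume (A6). The $\varepsilon_j$ do not contribute to (14), the $s_j$ contribute at most $C\Delta\|f\|\|g\|$, and $R$ is independent of $S$. It remains to bound $\mathrm{cov}(R,U(g))$. Applying (10) to $\zeta_m$, conditionally on the other scores, gives $\mathrm{cov}(R,\zeta_m)^2\le CE\rho(e_m)^2$. By the Cauchy-Schwarz and Bessel inequalities,

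$$\mathrm{cov}(R,U(g))^2\le C\|g\|^2\,E\sum_m\|e_m\|^2\rho(e_m)^2.$$

Let $p_l$ be the density of $\rho_l$. Then $p_r=0$, $p_{l+1}-p_l=Q_lp_{l+1}$, and $\|p_{l+1}\|^2\le2^{l+1}\sum c_j^2$. Hence, for every $l>r$,

$$\Big\{\sum_m\|e_m\|^2\rho_l(e_m)^2\Big\}^{1/2}=\|G_Up_l\|\le\sum_{i\ge r}L2^{-i}\,2^{(i+1)/2}\Big(\sum c_j^2\Big)^{1/2}\le C\Delta\|f\|.$$

Letting $l\to\infty$ and using Fatou's lemma proves (14). ∎

**Proof of Theorem 1.** Write $\pi=f\,dt$.

*Step 1: the constraint set in (5) is a.s. nonempty.* Identify a measure with its sequence of dyadic masses, and let $\mathcal H$ be the separable Hilbert space of sequences with norm (4). Let $\mathcal C$ be the closure in $\mathcal H$ of the positive measures of finite norm that have a bounded density with respect to $M^U$. This is a closed convex cone.

The cone does not change if $M^U$ is replaced by $M$ or by any $M^{(k)}$. By Kolmogorov's zero-one law, its distance from any fixed point of $\mathcal H$ is a.s. constant. By separability, $\mathcal C$ is a.s. equal to a deterministic cone. That cone contains the mean of every bounded random element that lies in it.

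With $u$ as in (E$_\eta$), put

$$\nu_0=\frac{M^U}{(1+u)(1+M^U(\mathcal T))},\qquad\bar\nu=E\nu_0.$$

Since $\nu_0\le M^U$, we have $|\nu_0|_\eta^2\le\int u\,d\nu_0\le1$. By (E$_\eta$), Lebesgue measure has a density $w$ with respect to $\bar\nu$. Let $f_K=\min(fw,K)$. The measure $f_K\nu_0$ lies in $\mathcal C$ and has norm at most $K$, so its mean $f_K\bar\nu$ lies in $\mathcal C$.

As $K\to\infty$, $f_K\bar\nu$ increases to $\pi$. Since $\eta<1$, (4) gives $|\pi|_\eta<\infty$, and the convergence holds in $\mathcal H$. Thus $\pi\in\mathcal C$. Total mass is one of the coordinates, so the approximating measures can be normalized to probability measures.

The constraint set is therefore nonempty, and $T_\delta>-\infty$. Jensen's inequality gives $T_\delta\le\log M(\mathcal T)$.

*Step 2: the error is convex with small slope.* For a bounded function $h$, the measures $M$ and $e^hM$ have the same constraint set, and

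$$T_\delta(e^hM,f)-\pi(h)=\sup_\nu\Big\{-\int\log\frac{d\nu}{dM}\,d\nu+(\nu-\pi)(h)\Big\}. \tag{15}$$

If $\rho(\mathcal T)=0$, then expanding $S-P_0S=\sum_{l\ge1}(P_l-P_{l-1})S$ gives

$$|\rho(S)|\le\Lambda\sum_{l\ge1}2^{-l}\sum_{J\in\mathcal D_l}|\rho(J)|\le\Lambda|\rho|_0.$$

Consequently $T_\delta(M,f)-V(f)$ differs by at most $\Lambda\delta$ from $F=T_\delta(M^U,f)-U(f)$.

Now apply (15) to $M^{(k)}$ with $h=\sum_{m\le k}\zeta_me_m$. Given the later scores, $F$ is a supremum of affine functions of $(\zeta_1,\ldots,\zeta_k)$, with slopes $((\nu-\pi)(e_m))_{m\le k}$. Its subgradients lie in the closed convex hull of these slopes.

*Step 3: concentration.* In case (a), Lemma 2(i) bounds all slopes by $\sqrt L\,\delta$. Lemma 1 gives $\mathrm{var}\,F\le C\delta^2$.

In case (b), we use the one-sided Efron-Stein inequality $\mathrm{var}\,F\le\sum_mE(F-F^{[m]})_+^2$, where $F^{[m]}$ has $\zeta_m$ replaced by an independent copy $\zeta_m'$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Convexity gives $(F-F^{[m]})_+\le|\zeta_m-\zeta_m'|\,|\partial_mF|$. Using (11) on each block $2^l\le m<2^{l+1}$, we obtain

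$$\mathrm{var}(F\mid\zeta_m,\,m>k)\le C\delta^2\sum_l2^{-\eta l}E\max_{m<2^{l+1}}(1+\zeta_m^2)\le C\delta^2\sum_l2^{(2/q-\eta)l}\le C\delta^2.$$

The last paragraph of the proof of Lemma 1 does not use (A3), and it removes the conditioning. This proves (7).

Letting $\delta\to0$ shows that $V(f)$ is determined by $M$, and linearity extends this to all $f\in L^2$. If $f$ vanishes outside $A$, the measures $f_K\nu_0$ are carried by $A$, so the whole argument applies to $M|_A$. ∎

**Proof of Theorem 2.** The error equals $\langle D,f\rangle-V(Q_rf)$. Apply (12) and (13). ∎

**Proof of Theorem 3.** Put $\tilde Y=P_{r'}(Y-EY)$, and note that $\Delta\le2^{-r'}\le\Delta+1/n$. By (12) and (13),

$$E\{\langle\tilde Y,f\rangle-V(f)\}^4\le C2^{-2r'}\|f\|^4. \tag{16}$$

Since $\|G\|\le C$, this gives $\|\mathrm{cov}(\tilde Y)-G\|\le C2^{-r'/2}$.

Under (A6), (13) and (14) give $\|\mathrm{cov}(\tilde Y)-P_{r'}GP_{r'}\|\le C\Delta$. Also $\|Q_lG\|\le L2^{-l}+E(\|Q_lS\|\,\|S\|)\le C2^{-l}$. The bias is then at most $C2^{-r'}$. In both cases its square is at most $C(a_\Delta+1/n)$.

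For the stochastic error, write $\tilde Y=\Xi+\Xi'$, where $\Xi=P_{r'}U$ and $\Xi'=P_{r'}(S+D)$. By (13), $E\|\Xi'\|^4\le C$. Let $\Sigma=\mathrm{cov}(\Xi)$ and $\tau=1+\mathrm{tr}\,\Sigma$. The operator $\Sigma$ has rank at most $2n$, and its eigenvalues are at most the $\kappa_m$. Hence $\mathrm{tr}\,\Sigma^2\le C$ and $\tau\le C\log n$, while $\tau$ is bounded if $H>0$.

Lemma 2(iv), Minkowski's inequality over an orthonormal basis, and the Cauchy-Schwarz inequality give

$$E\|\Xi\|^8\le C\tau^4,\qquad E\|\Xi\|^2\langle\Xi,v\rangle^2\le C\tau\langle v,\Sigma v\rangle.$$

Thus the independent centered operators $A_i=\Xi_i\otimes\Xi_i-\Sigma$ satisfy $E\,\mathrm{tr}A_i^4\le C\tau^4$ and $0\le EA_i^2\le C\tau\Sigma$. Expanding the fourth power and using $\mathrm{tr}(A_1A_2A_1A_2)\le\mathrm{tr}(A_1^2A_2^2)$, we find

$$E\Big\|\frac1n\sum A_i\Big\|^4\le\frac{E\,\mathrm{tr}A_1^4}{n^3}+\frac{3\,\mathrm{tr}\{(EA_1^2)^2\}}{n^2}\le\frac{C\tau^2}{n^2}.$$

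The centered averages of $\Xi_i\otimes\Xi_i'$ and $\Xi_i'\otimes\Xi_i'$ have expected squared Hilbert-Schmidt norm at most $C\tau/n$. Centering at the sample mean contributes at most $E\|n^{-1}\sum\tilde Y_i\|^4\le C\tau^2/n^2$. This proves (9), with $\tau$ in place of $\log n$.

The eigenvalue and eigenfunction bounds follow from $|\hat\lambda_k-\lambda_k|\le\|\widehat G-G\|$ and $\|\hat\phi_k-\phi_k\|\le C_k\|\widehat G-G\|$ (Bosq, 2000, Chapter 4). Finally,

$$\hat\xi_k-\xi_k=\{\langle\tilde Y_0,\hat\phi_k\rangle-V_0(\hat\phi_k)\}+V_0(\hat\phi_k-\phi_k)-\Big\langle\frac1n\sum_{i=1}^n\tilde Y_i,\hat\phi_k\Big\rangle.$$

The new day is independent of $\hat\phi_k$. The three terms therefore have second moments at most $C2^{-r'}$, $\|G\|E\|\hat\phi_k-\phi_k\|^2$ and $C\tau/n$. ∎

**Proof of Theorem 4.** The perturbation expansion of a simple eigenvalue and (9) give

$$\hat\lambda_k=\langle\phi_k,\widehat G\phi_k\rangle+O_P(\|\widehat G-G\|^2)=\frac1n\sum_iy_i^2+o_P(n^{-1/2}),\qquad y_i=\langle\tilde Y_i,\phi_k\rangle.$$

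By the bias bound above, $Ey_i^2-\lambda_k=O(\Delta+1/n)=o(n^{-1/2})$. By (16), $\mathrm{var}(y_i^2-\xi_{ik}^2)\to0$, where $\xi_{ik}=V_i(\phi_k)$. The central limit theorem for the $\xi_{ik}^2$ completes the proof. ∎

**Proof of Proposition 1.** In this proof constants depend on the example.

*Covariance conditions.* In the first two examples we use the Karhunen-Loève expansion. In all three, $\|(G_Uf)'\|\le C\|f\|$. For the first and third this is Plancherel's identity, and for the second it is the boundedness of the Hilbert transform. Hence the $e_m$ are continuous and $\|Q_lG_U\|\le C2^{-l}$.

Write $f=\sum_lf_l$, with $f_0=P_0f$ and $f_l=(P_l-P_{l-1})f$. Then

$$|\langle f_l,G_Uf_{l'}\rangle|\le C2^{-\max(l,l')}\|f_l\|\,\|f_{l'}\|.$$

Summing gives $\langle f,G_Uf\rangle\le C\sum2^{-l}\|f_l\|^2$, which implies (A2) with $H=0$.

In the first example, $f_l$ has for $l\ge1$ a primitive supported in $[0,1]$ with norm at most $2^{1-l}\|f_l\|$. Hölder's inequality in the frequency domain gives $\mathrm{var}\,U(f_l)\le C2^{-l(1+2H_0)}\|f_l\|^2$. The triangle and Cauchy-Schwarz inequalities then give (A2) for $0<H<H_0$, and (A4) is automatic. Relation (2) holds because the expansion converges uniformly.

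*A criterion for (A4) at $H=0$.* Suppose that $M^U|_I=e^BM'$ for a bounded random function $B$. Suppose also that, for some $p\in(1,2]$ and $\theta>0$,

$$Eb_l\le C2^{-\theta l},\qquad b_l=\sum_{J\subseteq I,\ |J|=2^{-l}|I|}M'(J)^p. \tag{17}$$

Put $W=\sum_l2^{\theta l/2}b_l$, so that $EW\le C$. The $l$-th level of $\mathcal E(I)$ is at most

$$\min\{1,\ e^{p\,\mathrm{osc}_IB}\,W\,M'(I)^{-p}\,2^{-\theta l/2}\},$$

where $\mathrm{osc}_I$ denotes the oscillation on $I$. Therefore

$$\mathcal E(I)\le C\{1+\mathrm{osc}_IB+(\log W)_++(\log M'(I))_-\}. \tag{18}$$

For $I=\mathcal T$, finiteness of $W$ also shows that $\max_{J\in\mathcal D_l}M^U(J)$ decays geometrically. So $u$ is finite for small $\eta$, and (E$_\eta$) follows when $EM'$ is Lebesgue measure.

*The multifractal random walk.* We use the following known facts (Bacry and Muzy, 2003; Rhodes and Vargas, 2014; Shamov, 2016).

- A Cameron-Martin shift $h$ of $U$ multiplies $M^U$ by $e^h$. This gives (2).
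- The law of $M^U|_I/M^U(I)$, rescaled to $\mathcal T$, does not depend on $I$.
- For $1<p<2/\gamma^2$, $EM^U(J)^p=C|J|^{1+\theta}$ with $\theta=(p-1)(1-\gamma^2p/2)>0$.
- The total mass has all negative moments.

Thus (18), with $I=\mathcal T$ and $B=0$, proves (A4).

*Non-Gaussian $1/f$ noise.* By (A3), $\log Ee^{x\zeta_m}=x^2/2+O(|x|^3)$ near zero, uniformly in $m$. Choose $k_0$ so that this expansion applies to $U_k(s)+U_k(t)$ for $k>k_0$. Put $K=\max(k_0,1/|I|)$ and

$$M'=|I|^{-1}\lim_{K'\to\infty}\prod_{K<k\le K'}\frac{e^{U_k(t)}}{Ee^{U_k(t)}}\,dt.$$

Let $d(s,t)$ be the distance from $s-t$ to the integers. The logarithm of the two-point function of the product equals

$$\gamma^2\sum_{K<k\le K'}\frac{\cos2\pi k(s-t)}k+O(1)\le\gamma^2\Big(\log\frac1{Kd(s,t)}\Big)_++C.$$

Here we bound the cosine by one for $k\le1/d(s,t)$ and sum by parts beyond that point.

Since $\gamma^2<1$, the martingale is bounded in $L^2$. So $M'$ exists, $EM'=dt/|I|$, and (17) holds with $p=2$ and $\theta=1-\gamma^2$. The series $\sum_{k>K}\{\log Ee^{U_k}-\gamma^2/(2k)\}$ converges uniformly, and its sum is bounded uniformly in $K$. Hence $M^U$ exists, satisfies (2), and equals $e^BM'$, where $B$ is $\sum_{k\le K}U_k$ plus a deterministic function of bounded oscillation. Moreover,

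$$E\Big(\mathrm{osc}_I\sum_{k\le K}U_k\Big)^2\le|I|\int_I\sum_{k\le K}EU_k'(t)^2\,dt\le C|I|^2K^2\le C.$$

It remains to bound $E(\log M'(I))_-^2$. We use convexity, in the spirit of the lower-tail argument for partition functions in Carmona and Hu (2002), which follows Talagrand. For $x>1$ let $F=\max\{\log M'(I),-x\}$, a convex function of the scores with frequencies above $K$.

Where $F=-x$, zero is a subgradient. Elsewhere the partial derivatives are the integrals of the $e_m$ against $M'|_I/M'(I)$. Split this measure into the uniform law on $I$ and a remainder of mass zero. By Bessel's inequality, the uniform part contributes at most $\gamma^2/(2K|I|)\le1$ to the sum of squares. The remainder is controlled by Lemma 2(i) and by (18) applied to $M'$. Lemma 1 therefore gives

$$\mathrm{var}\,F\le C(1+EF_-).$$

By the Paley-Zygmund inequality, $P(F\ge-\log2)\ge c>0$. Hence $-EF\le\log2+C(\mathrm{var}\,F)^{1/2}$. Also $EF_+\le EM'(I)=1$. It follows that $\mathrm{var}\,F\le C\{1+(\mathrm{var}\,F)^{1/2}\}$, so $EF^2\le C$ uniformly in $x$ and $I$. Letting $x\to\infty$ shows that $M'(I)>0$ a.s. and $E(\log M'(I))^2\le C$. Now (18) gives (A4).

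A deterministic factor bounded away from zero and infinity changes $\mathcal E(I)$ and $u$ by bounded factors. This proves the last assertion. ∎

**Proof of Theorem 5.** In all constructions the $\varepsilon_j$ are standard normal and independent of everything else.

(a) The upper bounds are (9). For the term $\log n/n$, take $U$ from the third example of Section 4, with Gaussian scores and $\gamma^2=1/2$. Let $K=\lfloor n^{1/3}\rfloor$, and for $\vartheta\in\{0,1\}^K$ put

$$S=\zeta_0(1+v_\vartheta),\qquad v_\vartheta(t)=\gamma\sum_{k\le K}\vartheta_k(nk)^{-1/2}\cos2\pi kt,$$

where $\zeta_0$ is an independent standard normal variable. The functions $v_\vartheta$ and their derivatives are uniformly bounded, so (A1)-(A6) hold.

By (2), one day's data are a function of $\zeta_0$, the variables $\zeta_{2k-1}+\vartheta_kn^{-1/2}\zeta_0$ for $k\le K$, the other scores and the $\varepsilon_j$. This function does not depend on $\vartheta$. If two values of $\vartheta$ differ in one coordinate, the Kullback-Leibler divergence for $n$ days is thus at most $1/2$, and so is the total variation distance.

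Moreover, $G1=1+v_\vartheta$, so $\|\tilde G-G\|\ge\|\tilde G1-1-v_\vartheta\|$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of at least $c\sum_{k\le K}(nk)^{-1}\ge c'\log n/n$.

For the terms in $\Delta$, let $w_1$ and $w_2$ alternate between $1$ and $-1$ on $\mathcal D_{r+1}$ and $\mathcal D_{r+2}$, respectively. Take $S=0$, $U=\zeta_1e_1$ with a standard normal $\zeta_1$, and $M=e^Udt$.

- The choices $e_1=1\pm\sqrt\Delta\,w_1$ give the same values $M(I_j)$. Their covariance operators are at distance $2\sqrt\Delta$.
- The choices $e_1=\sqrt\Delta\,w_1$ and $e_1=\sqrt\Delta\,w_2$ also give the same values $M(I_j)$. Their covariance operators are at distance $\Delta$, and both satisfy (A6).

In all four models the Cauchy-Schwarz inequality gives (A2) with constant 4. On any dyadic interval the density of $M$ is at most twice its average, so $\mathcal E(I)\le4$. Each pair has the same law for the data, which yields the lower bounds $\Delta$ and $\Delta^2/4$.

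(b) Other days carry no information about this day's score. Given the other scores, the Fisher information about $\zeta_k$ is

$$\frac12\sum_j\Big\{\frac{\int_{I_j}e_k\,dM}{M(I_j)}\Big\}^2\le\frac{\lambda_k\|\phi_k\|_\infty^2}{2\Delta}.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\zeta_k$ from below by the reciprocal of one plus this quantity. Multiply by $\lambda_k$.

(c) Let $\Theta$ be uniform on $\{0,1\}$, and let $\sigma_1,\ldots,\sigma_N$ be random signs, all independent. Take $S=0$, $e_j=w_11_{I_j}$, $\zeta_j=\sqrt2\,\Theta\sigma_j$ and $M=e^Udt$. The scores are standardized, bounded and uncorrelated, and $G=\Delta(P_{r+1}-P_r)$. All assumptions except independence hold, as in (a).

With $b=\log\cosh\sqrt2$, we have $M(I_j)=\Delta e^{b\Theta}$. The admissible model with $U=0$, $S=b(\Theta-1/2)$ and $M=e^{S+b/2}dt$ produces the same data. But $\langle1,G1\rangle$ is $0$ in the first model and $b^2/4$ in the second. The minimax risk is therefore at least $b^4/64$. ∎
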